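# TWO-BLOCK UNIVERSALITY OF RAYLEIGH MEASURES AND SUBSTITUTABILITY UNDER LOGIT CHOICE

Claude

*Autonomous unpublished manuscript*

**Abstract** For an agent who minimizes cost exactly, gross substitutability is equivalent to substitutability of whole bundles under quotas, at all prices. Under logit choice, gross substitutability is the Rayleigh property, which Pemantle conjectured to imply negative association. We show that it places no restriction on increasing statistics of two disjoint groups of commodities: every distribution with full support on $\{0,1\}^k\times\{0,1\}^l$ is exactly the joint law of two such statistics under some Rayleigh measure. In particular, two increasing events on disjoint coordinates can have correlation arbitrarily close to $+1$. We also show that substitutability of bundles can fail with probability arbitrarily close to one under every coupling.

**Keywords:** Discrete optimization, substitutability, logit choice, negative dependence

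## 1. Introduction

Gross substitutability, due to Kelso and Crawford [8], says that raising the price of one commodity does not reduce the demand for another. Fujishige and Yang [5] identified it with M$^\natural$-convexity of the cost function. Farooq and Tamura [3] showed that it can also be expressed by quotas. Let $V$ be a finite set, let $f$ be a function on $\{0,1\}^V$, and put $f[p](x)=f(x)+\sum_v p(v)x(v)$. By their theorem, $f$ is M$^\natural$-convex if and only if, for all prices $p$ and quotas $z_1\ge z_2$, each minimizer $x_1$ of $f[p]$ below $z_1$ can be matched with a minimizer $x_2$ below $z_2$ so that $z_2\wedge x_1\le x_2$. One may equally start from $x_2$. Farooq and Shioura [2] extended this to integer vectors. Thus a condition on one commodity at a time controls the whole bundle.

We ask how much of this control remains when choice is noisy. For $f:\{0,1\}^V\to\mathbf R$, $p\in\mathbf R^V$ and $z\in\{0,1\}^V$, the *logit choice* is the random bundle $x\le z$ with probability proportional to $\exp(-f[p](x))$. If no quota is mentioned, $z$ is the all-one vector. "Increasing" always means nondecreasing. Consider three properties.

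(GS$_{\rm L}$) For distinct $u,v\in V$, the probability of $x(v)=1$ is increasing in $p(u)$, at all prices.

(SC$_{\rm L}$) For all $p$ and $z_1\ge z_2$, the logit choices $x_1,x_2$ under these quotas can be coupled so that $z_2\wedge x_1\le x_2$.

(NA) For all $p$, increasing functions of disjoint sets of coordinates of $x$ have nonpositive covariance.

By Strassen's theorem [10], (NA) implies (SC$_{\rm L}$), which in turn implies (GS$_{\rm L}$). In probability theory (GS$_{\rm L}$) is called the *Rayleigh property*. Pemantle [9, Conjectures 2 and 3] conjectured that it implies (NA); see Kahn and Neiman [7] for this formulation. The conjecture would give a logit counterpart of the Farooq–Tamura theorem.

The implication holds for measures on sets of a fixed size, by the argument of Feder and Mihail [4]. It also holds for exchangeable measures [9], almost exchangeable measures [1, 7], and strongly Rayleigh measures [1]. For the different hypothesis of negative regression dependence, Su and Hu [11] recently gave a counterexample to negative association.

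A counterexample to the conjecture would leave open whether it is approximately true. One could still hope to bound the correlation of increasing events $A,B$ on disjoint coordinates away from $1$, or to prove $\Pr(A\cap B)\le C\Pr(A)\Pr(B)$. Our main result, Theorem 4.2, excludes every nontrivial bound of this kind that is independent of $|V|$. It shows that **every distribution with full support on $\{0,1\}^k\times\{0,1\}^l$ is the joint law of two increasing maps of disjoint coordinate sets under a Rayleigh measure.** Theorem 4.1 shows that (SC$_{\rm L}$) can fail with probability arbitrarily close to one.

The examples are finite but not explicit, and we do not estimate their size. We do not claim that their cost functions are M$^\natural$-convex. Whether universality holds for three or more blocks is left open.

Section 3 constructs exactly Rayleigh measures from Gaussian data. Section 4 applies this construction twice. It starts from a random monotone formula of the kind introduced by Talagrand [12].

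## 2. Rayleigh Measures

In this section we fix notation and collect elementary facts. A *measure* on $\{0,1\}^V$ means a probability measure $\mu$ with full support, so that $\mu\propto e^{-f}$ for a real-valued $f$. For an *environment* $w\in[0,1]^V$, let
$$Z(w)=\sum_x\mu(x)\prod_{v}w(v)^{x(v)}(1-w(v))^{1-x(v)},$$
and let $\mu_w(x)$ be the summand divided by $Z(w)$. We write $\mathrm E_w$, $\mathrm{Var}_w$ and $\mathrm{Cov}_w$ for moments under $\mu_w$. They are continuous in $(\mu,w)$. A price corresponds to $w(v)=1/(1+e^{p(v)})$, and a zero quota to $w(v)=0$.

For distinct $u,v$, let $Z_{ij}$ be the value of $Z$ after setting $w(u)=i$ and $w(v)=j$. Put
$$\Delta_{uv}(w)=Z_{11}Z_{00}-Z_{10}Z_{01}.$$
The derivative of $\Pr(x(v)=1)$ in $p(u)$ is $-\mathrm{Cov}_w(x(u),x(v))$, a positive multiple of $-\Delta_{uv}(w)$. Hence (GS$_{\rm L}$) holds if and only if all $\Delta_{uv}$ are nonpositive on $[0,1]^V$. In this case $\mu$ is *Rayleigh*. It is *strictly Rayleigh* if they are negative on the whole closed cube. Products of Rayleigh measures are Rayleigh.

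For a scalar or vector function $h$ on $\{0,1\}^V$, let $D_uh(w)$ be the value of $\mathrm E_wh$ at $w(u)=1$ minus its value at $w(u)=0$. A scalar function $h$ is *responsive* if $D_uh(w)>0$ for all $u$ and $w$. Taking $w\in\{0,1\}^V$ shows that responsive functions are increasing.

A *decomposition* of $\mu$ is a probability distribution $\lambda$ on $[0,1]^V$ with $\int\mu_w\,d\lambda(w)=\mu$. For $\varphi:\{0,1\}^V\to\mathbf R^q$, define a set of covariance matrices by
$$\mathcal S(\mu,\varphi)=\Big\{\int \mathrm{Cov}_w(\varphi)\,d\lambda(w)\ \Big|\ \lambda\text{ is a decomposition of }\mu\Big\}.$$
This set is compact. It contains $\mathrm{Cov}_\mu(\varphi)$, and the decomposition into point masses shows that it contains $0$.

**Lemma 2.1**

(a) *The strict Rayleigh property and responsiveness persist under small changes of the measure and the function. An open set containing $\mathcal S(\mu,\varphi)$ contains $\mathcal S(\mu',\varphi')$ for all $(\mu',\varphi')$ close to $(\mu,\varphi)$.*

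(b) *Two responsive functions have nonnegative covariance.*

(c) *The inverse of a symmetric positive definite matrix with negative off-diagonal entries has positive entries.*

**Proof.** (a) The cube is compact, and a weak limit of decompositions of measures tending to $\mu$ is a decomposition of $\mu$.

(b) We have
$$\mathrm{Cov}_w(h,h')=\mathrm E_w\mathrm{Cov}_w(h,h'\mid x(u))+\mathrm{Var}_w(x(u))\,D_uh(w)\,D_uh'(w).$$
Use induction on the number of fractional coordinates of $w$.

(c) Write the matrix as $c(I-N)$ with $c$ large. Then $N$ has positive entries and spectral radius less than one, so the inverse is $c^{-1}\sum_{j\ge0}N^j$. ■

## 3. Rayleigh Measures with Gaussian Limits

We take many copies of a measure and penalize a quadratic function of their summed statistics. The penalty is slowly weakened at infinity, so that its effect on a single copy is small in every environment.

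Let $P$ be a symmetric positive definite $q\times q$ matrix. For $\theta\in[0,1]$ and positive semidefinite $\Sigma$, put
$$C(\theta,\Sigma)=\Sigma(P+\theta\Sigma)^{-1}P .$$
Reweighting the normal law $\mathcal N(a,\Sigma)$ by $\exp(-\theta s^\top P^{-1}s/2)$ gives
$$\mathcal N\big(P(P+\theta\Sigma)^{-1}a,\ C(\theta,\Sigma)\big).\tag{3.1}$$
A function on $\mathbf R^q$ is *tame* if it is twice continuously differentiable with bounded first and second derivatives.

**Lemma 3.1** *Let $\mu$ be strictly Rayleigh on $\Omega=\{0,1\}^V$ and let $\varphi:\Omega\to\mathbf R^q$. Put $\mathcal S=\mathcal S(\mu,\varphi)$ and $\mathcal D=\{D_u\varphi(w)\mid u\in V,\ w\in[0,1]^V\}$. Suppose that*
$$\alpha^\top(P+\theta\Sigma)^{-1}\alpha'>0\qquad(\alpha,\alpha'\in\mathcal D,\ \theta\in[0,1],\ \Sigma\in\mathcal S).\tag{3.2}$$
*On $\Omega^d$ define $S=d^{-1/2}\sum_{b=1}^d(\varphi(x^b)-\mathrm E_\mu\varphi)$. There are measures $\mu^{(d)}$ on $\Omega^d$ with the following properties.*

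(a) *For large $d$, $\mu^{(d)}$ is strictly Rayleigh. Under $\mu^{(d)}$, $S$ converges in law and in all moments to $G_0\sim\mathcal N(0,C(1,\mathrm{Cov}_\mu\varphi))$.*

(b) *Let $h$ be tame. Suppose that*
$$\alpha^\top(P+\theta\Sigma)^{-1}P\ \mathrm E\nabla h(G),\qquad G\sim\mathcal N(a,C(\theta,\Sigma)),\tag{3.3}$$
*has a positive infimum over $\alpha\in\mathcal D$, $\theta\in[0,1]$, $\Sigma\in\mathcal S$ and $a\in\mathbf R^q$. Then $h(S)$ is responsive for large $d$.*

(c) *Let $h,h'$ be tame and let $B\ge0$ be Lipschitz. Suppose that $\mathrm{Cov}(h(G),h'(G))\le \mathrm EB(G)$ whenever $G\sim\mathcal N(a,C(1,\Sigma))$ with $a\in\mathbf R^q$ and $\Sigma\in\mathcal S$. Then*
$$\limsup_{d\to\infty}\ \sup_\lambda\int\mathrm{Cov}_w(h(S),h'(S))\,d\lambda(w)\le \mathrm EB(G_0),$$
*where $\lambda$ ranges over the decompositions of $\mu^{(d)}$.*

**Proof.** *Construction.* Regard distributions on $\Omega$ as vectors in $\mathbf R^\Omega$, with unit vectors $\chi_x$. Let $\Phi$ be the matrix with columns $\varphi(x)$, and put
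$$X=d^{-1/2}\sum_b(\chi_{x^b}-\mu),\qquad Q=\Phi^\top P^{-1}\Phi .$$
Then $S=\Phi X$. Take $d$ so large that $\epsilon=(\log d)^{-1/2}\le1/2$, and let $Q_d=Q+\epsilon I$. Define
$$H(y)=\tfrac12(1+y^\top Q_dy)^{1-\epsilon},\qquad \Theta(y)=(1+y^\top Q_dy)^{-\epsilon},$$
$$\mu^{(d)}(x^1,\dots,x^d)\ \propto\ e^{-H(X)}\prod_b\mu(x^b).$$

Constants below are independent of $d$ and of the environment. Differentiation gives $\nabla H=(1-\epsilon)\Theta\, Q_dy$ and
$$\nabla^2H=(1-\epsilon)\Theta\Big(Q_d-2\epsilon\,\frac{Q_dyy^\top Q_d}{1+y^\top Q_dy}\Big).$$
Thus $H$ is convex, $\nabla^2H=\Theta\cdot(Q+O(\epsilon))$, and the third derivatives of $H$ are $O(\Theta)$. We also have
$$\big(\Theta(m+y)/\Theta(m)\big)^{\pm1}\le(2+2y^\top Q_dy)^{\epsilon}.\tag{3.4}$$
On the convex hull of the values of $X$, we have $|\nabla H|=O(d^{1/2-\epsilon})=o(\sqrt d)$.

*Recentering.* Fix an environment $w=(w^1,\dots,w^d)$. For $m$ in this convex hull, let
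$$\tilde\mu(x)\propto\mu(x)\exp\big(-\nabla H(m)^\top\chi_x/\sqrt d\big).$$
Then $\tilde\mu\to\mu$ uniformly in $m$. By Brouwer's theorem we can choose $m$ so that
$$m=d^{-1/2}\sum_b(\tilde\mu_{w^b}-\mu).\tag{3.5}$$
With $U=X-m$, the distribution $\mu^{(d)}_w$ is $\bigotimes_b\tilde\mu_{w^b}$ reweighted by $\kappa(U)$, where
$$\kappa(y)=\exp\big(-H(m+y)+H(m)+\nabla H(m)^\top y\big)\in(0,1].$$
Under the product distribution, $U$ is a sum of independent centered vectors of size $O(d^{-1/2})$. In particular, each of its moments is bounded. Put $\theta_d=\Theta(m)$. By (3.4), the derivatives of $\kappa$ of orders one to three are bounded by $\theta_d$ times a fixed polynomial in $|y|$.

*Limits.* Consider any sequence of environments with $d\to\infty$. After passing to a subsequence, $\theta_d\to\theta\in[0,1]$, and the empirical distribution of $w^1,\dots,w^d$ converges to some $\lambda$. By the Lindeberg central limit theorem, $U$ converges under the product distribution to a centered normal vector $U_\infty$. The covariance matrix of $\Phi U_\infty$ is
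$$\Sigma=\int\mathrm{Cov}_w(\varphi)\,d\lambda(w).$$
Omitting one or two summands of $U$ does not change this limit.

If $\theta>0$, then $1+\epsilon|m|^2\le\theta_d^{-1/\epsilon}=d^{o(1)}$, and so $m=o(\sqrt d)$. By (3.5), $\lambda$ is then a decomposition of $\mu$. Hence
$$\theta=0\quad\text{or}\quad\Sigma\in\mathcal S.\tag{3.6}$$
Put $\kappa_\infty(y)=\exp(-\theta y^\top Qy/2)$. Locally uniformly,
$$\kappa\to\kappa_\infty,\qquad \frac{\nabla\kappa}{\theta_d}\to-Qy\,\kappa_\infty,\qquad \frac{\nabla^2\kappa}{\theta_d}\to(\theta Qyy^\top Q-Q)\,\kappa_\infty .\tag{3.7}$$
The moment bounds allow us to take expectations in these limits. Let $W_\infty=\mathrm E\kappa_\infty(U_\infty)>0$. It follows that, under $\mu_w^{(d)}$, the moments of $U$ are bounded and
$$S-\Phi m\to\mathcal N(0,C(\theta,\Sigma))\quad\text{in law and in all moments.}\tag{3.8}$$

*Proof of* (a). For $w\equiv1/2$ we may take $m=0$, and (3.8) gives the stated convergence.

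Suppose that the strict Rayleigh inequality fails for a sequence of environments and pairs $u,v$. We pass to subsequences freely. When $w(u)$ and $w(v)$ are reset to $0$ or $1$, we keep the same $m$, $\tilde\mu$ and $\kappa$. Let $U'$ be $U$ without the copies containing $u$ or $v$, and put $W(y)=\mathrm E\kappa(U'+y)$ under the product distribution.

Suppose first that $u,v$ lie in the same copy. Up to a common factor, $Z_{ij}$ is the corresponding quantity for $\tilde\mu$ in that copy, multiplied by $W_\infty+o(1)$. Since $\mu$ is strictly Rayleigh, $\Delta_{uv}<0$ for large $d$.

Suppose next that they lie in different copies. Up to positive factors depending on $i$ alone or on $j$ alone, $Z_{ij}$ equals
$$W_{ij}=\mathrm E\,W\big((Y_i+Y'_j)/\sqrt d\big).$$
Here $Y_i$ and $Y'_j$ are the bounded, independent contributions of the two copies when $x(u)=i$ and $x(v)=j$. We may assume that
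$$\Phi(\mathrm EY_1-\mathrm EY_0)\to\alpha\in\mathcal D,\qquad \Phi(\mathrm EY'_1-\mathrm EY'_0)\to\alpha'\in\mathcal D.$$
Use the identity
$$W_{11}W_{00}-W_{10}W_{01}=W_{00}(W_{11}-W_{10}-W_{01}+W_{00})-(W_{10}-W_{00})(W_{01}-W_{00}),$$
and expand $W$ to second order at $0$. The remainder is $O(\theta_dd^{-3/2})$. By (3.7) and the symmetry of $U_\infty$, we have $\nabla W(0)=o(\theta_d)$. Therefore
$$\begin{aligned}\frac d{\theta_d}(W_{11}W_{00}-W_{10}W_{01})&\to W_\infty^2\,\alpha^\top\big(\theta P^{-1}C(\theta,\Sigma)P^{-1}-P^{-1}\big)\alpha'\\&=-W_\infty^2\,\alpha^\top(P+\theta\Sigma)^{-1}\alpha'.\end{aligned}$$
This is negative by (3.2) and (3.6). Both cases give a contradiction.

*Proof of* (b). Suppose that $D_u(h(S))\le0$ along a sequence. Define $U'$, $W$ and $Y_i$ as above, omitting only the copy containing $u$. Put
$$h_d(s)=h(\Phi m+s)-h(\Phi m),\qquad W_h(y)=\mathrm E\big[h_d(\Phi(U'+y))\,\kappa(U'+y)\big].$$
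By the Arzelà–Ascoli theorem, we may assume that $h_d$ and $\nabla h_d$ converge locally uniformly. A first-order expansion gives
$$\sqrt d\,D_u(h(S))=(\mathrm EY_1-\mathrm EY_0)^\top\nabla(W_h/W)(0)+o(1).$$
By (3.1), the right side differs by $o(1)$ from (3.3) with $a=\Phi m$.

If $\theta>0$, this expression is bounded below by a positive constant, by (3.6). If $\theta=0$, it is an average of values of $\alpha^\top\nabla h$. These have the same lower bound, by the hypothesis for $\Sigma=0$. This is a contradiction.

*Proof of* (c). Fix $\delta>0$. We claim that, for large $d$, every environment satisfies
$$\mathrm{Cov}_w(h(S),h'(S))\le\mathrm E_wB(S)+\delta+\delta\,\mathrm E_w|X|.\tag{3.9}$$
Along a violating sequence the left side is bounded, because $h,h'$ are Lipschitz and $U$ has bounded moments. Hence $m$ is bounded, and so $\theta=1$. We may assume that $m$ converges. Then (3.6) and (3.8) contradict the hypothesis.

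Integrate (3.9) over a decomposition. The expectations on the right become expectations under $\mu^{(d)}$, under which $\mathrm E|X|$ is bounded. Let $d\to\infty$ and then $\delta\to0$. ■

By Lemma 2.1(c), condition (3.2) holds if all vectors in $\mathcal D$ are nonnegative and nonzero, and $P+\Sigma$ has negative off-diagonal entries for all $\Sigma\in\mathcal S$. Indeed, $0\in\mathcal S$, and $P+\theta\Sigma$ is a convex combination of $P$ and $P+\Sigma$.

## 4. Universality for Two Blocks

We first find two nearly uncorrelated increasing functions such that a decomposition cannot determine the first without nearly determining the second.

**Lemma 4.1** *Let $0<\alpha<1$ and $\delta>0$. For the uniform measure on some $\{0,1\}^n$, there are increasing functions $g$ with values in $\{0,1\}$ and $L$ with values in $[-1,1]$ such that $\mathrm Eg\le\alpha$, $\mathrm{Var}L\ge1/4$, and, for every $w$,*
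$$0\le\mathrm{Cov}_w(g,L)\le\delta,\tag{4.1}$$
$$\mathrm{Var}_wL\le2\alpha+2\mathrm E_wg+600\alpha^{-2}\,\mathrm{Var}_wg.\tag{4.2}$$

**Proof.** Here $\mu_w$ is the product distribution with marginals $w$. Identify $x$ with its support. Let $n$ be large, $k=\lceil n^{1/3}\rceil$ and $M=\lfloor\alpha2^k\rfloor$. Put $\ell(x)=(2|x|-n)/\sqrt n$, and let $L$ be $\ell$ truncated to $[-1,1]$. Choose independent uniform $k$-subsets $I_1,\dots,I_M$ of the coordinates, and let $g(x)=1$ exactly when $x$ contains one of them.

Then $\mathrm Eg\le\alpha$, and $\mathrm{Var}L\ge1/4$ by the central limit theorem. Both $L$ and $\ell-L$ are increasing. Increasing functions of independent bits have nonnegative covariance (Harris [6]), so
$$0\le\mathrm{Cov}_w(g,L)\le\mathrm{Cov}_w(g,\ell)\le\frac2{\sqrt n}\,\mathrm E_w\#\{v\in x\mid g(x)>g(x\setminus\{v\})\}\le\frac{2k}{\sqrt n}.$$
This gives (4.1).

Fix $w$ with $\mathrm{Var}_wL>\alpha$. Since $\mathrm{Var}_wL\le\mathrm{Var}_w\ell$ and $\mathrm{Var}_wL\le\mathrm E_w(L+1)^2$, we have
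$$\sum_vw(v)(1-w(v))>\alpha n/4,\qquad\mu_w(\ell>-1)>\alpha/4.$$
By Chebyshev's inequality, the set
$$A=\Big\{x\ \Big|\ \ell(x)>-1,\ \sum_{v\in x}(1-w(v))\ge\alpha n/8\Big\}$$
satisfies $\mu_w(A)\ge\alpha/5$ for large $n$.

Call a $k$-set $I$ *light* if $\prod_{v\in I}w(v)\le\vartheta$, where $\vartheta=2(1-\alpha/8)^k$. For $x\in A$, Maclaurin's inequality bounds the average of this product over the $k$-subsets of $x$ by $\vartheta/2$. So at least half of these subsets are light. A uniform $k$-set is therefore light and contained in $x$ with probability at least
$$\tfrac12\big((|x|-k)/n\big)^k\ge2^{-k}/4 .$$

Let $F_j$ be the $\mu_w$-probability that $x$ contains a light set among $I_1,\dots,I_j$. The increment $F_j-F_{j-1}$ lies in $[0,\vartheta]$. If $F_{j-1}\le\alpha/10$, its conditional expectation is at least $\alpha2^{-k}/40$. Applying $e^{-t}\le1-t/2$ for $t\in[0,1]$ at each step, we obtain
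$$\mathrm E\big[e^{-F_M/\vartheta};\ F_M\le\alpha/10\big]\le\exp\big(-\alpha^2/(100\vartheta)\big).$$
Since $\mathrm E_wg\ge F_M$, the probability that $\mathrm E_wg\le\alpha^2/200$ is at most $\exp(-\alpha^2/(200\vartheta))$.

The number $1/\vartheta$ grows faster than any power of $n$. A union bound therefore covers all $(n^2+1)^n$ environments with coordinates in $n^{-2}\mathbf Z$. Rounding $w$ to this grid changes $\mu_w$ by at most $1/n$ in total variation. Hence some choice of the sets satisfies, for all $w$,
$$\mathrm{Var}_wL>2\alpha\ \Longrightarrow\ \mathrm E_wg\ge\alpha^2/300 .$$
In that case either $\mathrm E_wg\ge1/2$ or $\mathrm{Var}_wg\ge\alpha^2/600$. As $\mathrm{Var}_wL\le1$, (4.2) follows. ■

**Lemma 4.2** *For every $\eta\in(0,1)$ there are a strictly Rayleigh measure $\mu$ and responsive functions $T,Y$ such that $\mathrm{Var}_\mu Y\ge1/\eta$ and every $\Sigma\in\mathcal S(\mu,(T,Y))$ satisfies*
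$$|\Sigma_{12}|\le\eta,\qquad\Sigma_{22}\le\e\eta(1+\Sigma_{11}).$$

**Proof.** Start with the uniform measure, $T=bg$ and $Y=aL$, where $a^2=8/\eta$. Integrating (4.1) and (4.2) over a decomposition gives
$$|\Sigma_{12}|\le ab\delta,\qquad\Sigma_{22}\le4\alpha a^2+600a^2\alpha^{-2}b^{-2}\Sigma_{11}.$$
Choose $\alpha$ small, then $b$ large, then $\delta$ small, so that all the required inequalities are strict.

Add a small positive multiple of $|x|$ to both functions, which makes them responsive. Then replace the measure by one proportional to $1-\zeta|x|^2$. For this weight, $\Delta_{uv}=-2\zeta+O(\zeta^2)$ uniformly, up to normalization. Lemma 2.1(a) completes the proof for small $\zeta>0$. ■

The next lemma is the main step. It gives a responsive function $r$ that is negatively correlated with the increasing function $\psi-r$. The idea is to make $r$ responsive by a correction that is very steep, but only in the far tails of a Gaussian variable. An environment that hides these tails also removes, by Lemma 4.2, the effect that has to be corrected.

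**Lemma 4.3** *For every $\varepsilon_0>0$ there are a strictly Rayleigh measure $\mu$ and responsive functions $r,\psi$ such that $\psi-r$ is increasing, $\mathrm{Var}_\mu r=1$, $\mathrm{Var}_\mu\psi\ge1$, and*
$$\int\mathrm{Cov}_w(r,\psi)\,d\lambda(w)\le\varepsilon_0$$
*for every decomposition $\lambda$ of $\mu$.*

**Proof.** *Two functions of one variable.* Fix a small $\varepsilon>0$, and let $\xi$ be standard normal. Put
$$\gamma(t)=\varepsilon t+\sqrt2\int_0^te^{-s^2/2}ds .$$
Then $|\gamma(t)-\varepsilon t|\le\sqrt\pi$, and
$$\mathrm E\gamma'(a+\sqrt v\,\xi)=\varepsilon+\sqrt{\frac2{1+v}}\ \exp\Big(-\frac{a^2}{2(1+v)}\Big).\tag{4.3}$$

We also choose an odd tame function $\rho$ whose derivative is positive and increasing on $[0,\infty)$, such that
$$2<\mathrm E\rho'(\xi)\le3,\qquad\mathrm E\rho'(\varepsilon+\xi)>1/\varepsilon,\qquad\mathrm E|\rho(\xi)|\le\varepsilon.\tag{4.4}$$
To do so, let $b(t)=3e^{-A^2/2}\cosh At$. We have $\mathrm Eb(a+\xi)=3\cosh Aa$ and $\mathrm E|\int_0^\xi b|\le3/A$. Take $A$ large, and then take $\rho'=b/(1+b/M)$ with $M$ large.

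The quantity $\mathrm E\rho'(a+\sqrt v\,\xi)$ is continuous, increasing in $|a|$, and, for $a=0$, increasing in $v$. So for sufficiently small $\beta>0$,
$$\begin{aligned}\mathrm E\rho'(a+\sqrt v\,\xi)&\ge2&&\text{if }v\ge1-2\beta,\\ \mathrm E\rho'(a+\sqrt v\,\xi)&\ge1/\varepsilon&&\text{if }1-2\beta\le v\le1\text{ and }|a|\ge\varepsilon.\end{aligned}\tag{4.5}$$
From now on $\beta$ is small in terms of $\varepsilon$ and $\rho$, and implied constants depend only on these two.

*The measure.* Apply Lemma 3.1 to the measure and the pair $(T,Y)$ of Lemma 4.2, with
$$\eta=\beta^2,\qquad P=\begin{pmatrix}1&-\beta\\-\beta&1\end{pmatrix}.$$
Condition (3.2) holds by the observation at the end of Section 3. Write $S=(t,y)$, and define
$$r=y+\beta\rho(t),\qquad\psi=(1+2\varepsilon)y+\gamma(t)/\beta .$$
Both are tame. Their difference $\psi-r$ is increasing in $t$ and $y$, and hence in the bits.

*The Gaussian data.* For $\theta\in[0,1]$ and $\Sigma\in\mathcal S$, write
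$$\theta\Sigma=\begin{pmatrix}s_1&c\\c&s_2\end{pmatrix},\qquad\sigma_i=\frac{s_i}{1+s_i}.$$
Lemma 4.2 gives $|c|\le\beta^2$ and $\sigma_2(1-\sigma_1)\le\beta^2$. Thus
$$\sigma_2\le\beta\quad\text{or}\quad\sigma_1\ge1-\beta.\tag{4.6}$$
Direct calculation gives
$$(P+\theta\Sigma)^{-1}P=\frac1{(1+s_1)(1+s_2)-(\beta-c)^2}\begin{pmatrix}1+s_2-\beta^2+\beta c&-\beta s_2-c\\-\beta s_1-c&1+s_1-\beta^2+\beta c\end{pmatrix}.\tag{4.7}$$
Consequently the matrix $K=\theta C(\theta,\Sigma)=P-P(P+\theta\Sigma)^{-1}P$ satisfies
$$K_{ii}=\sigma_i+O(\beta^2),\qquad K_{ii}\le1,\qquad K_{12}=-\beta\sigma_1\sigma_2+O(\beta^2).\tag{4.8}$$

In the next two steps, $(t,y)$ is normal with an arbitrary mean and covariance $C(\theta,\Sigma)$. Let $a$ and $v$ be the mean and variance of $t$. Note that $v\ge K_{11}$.

*Responsiveness.* Let $(e_1,e_2)$ be the expected gradient of $r$ or of $\psi$. Its entries are positive, and $\mathcal D$ is a compact set of positive vectors. By (4.7), the hypothesis of Lemma 3.1(b) holds if
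$$e_1-\beta(\sigma_2+2\beta)e_2\quad\text{and}\quad e_2-\beta(\sigma_1+2\beta)e_1\tag{4.9}$$
have positive lower bounds independent of $\theta$, $\Sigma$ and the mean.

For $r$, we have $(e_1,e_2)=(\beta\mathrm E\rho',1)$. The second expression in (4.9) is $1-O(\beta^2)$. The first is $\beta(\mathrm E\rho'-\sigma_2-2\beta)$. If $\sigma_2\le\beta$, it is at least $\beta(\rho'(0)-3\beta)>0$. Otherwise $v\ge1-2\beta$ by (4.6) and (4.8), and it is at least $\beta(1-2\beta)$ by (4.5).

For $\psi$, we have $(e_1,e_2)=(\mathrm E\gamma'/\beta,1+2\varepsilon)$. The first expression is at least $\varepsilon/\beta-O(\beta)$. By (4.3) and (4.8),
$$(\sigma_1+2\beta)\mathrm E\gamma'\le\varepsilon+\sigma_1\sqrt{\frac2{1+\sigma_1}}+O(\beta)\le1+\varepsilon+O(\beta).$$
So the second is at least $\varepsilon-O(\beta)$. Hence $r$ and $\psi$ are responsive for large $d$.

*Covariance.* Let $\theta=1$, so that the covariance matrix is $K$. Gaussian integration by parts and (4.8) give
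$$\mathrm{Cov}(r,\psi)=\sigma_2\,(1+2\varepsilon-\sigma_1\mathrm E\gamma')+\mathrm{Cov}(\rho(t),\gamma(t))+O(\beta).\tag{4.10}$$
If $\sigma_2\le\beta$, the first term is $O(\beta)$. Otherwise $\sigma_1\ge1-\beta$ and $1-2\beta\le v\le1$. By (4.3), the first term is then at most
$$\varepsilon+1-e^{-a^2/2}+O(\beta)\le2\varepsilon+\varepsilon\mathrm E\rho'+O(\beta).$$
The last inequality is immediate for $|a|\le\varepsilon$, and follows from (4.5) for $|a|\ge\varepsilon$.

Splitting $\gamma$ into its bounded and linear parts, we also get
$$\mathrm{Cov}(\rho(t),\gamma(t))\le2\sqrt\pi\,\mathrm E|\rho|+\varepsilon v\,\mathrm E\rho' .$$
Thus Lemma 3.1(c) applies with
$$B=3\varepsilon+2\varepsilon\rho'(t)+4|\rho(t)|.$$
The first coordinate of $G_0$ is centered and has variance at most one. So (4.4) gives $\mathrm EB(G_0)\le13\varepsilon$.

*Normalization.* For $G_0$ itself, Lemma 4.2 gives $\sigma_2\ge1-\beta^2$, and hence $\sigma_1\ge1-\beta$. The limiting variance of $r$ is therefore $1+O(\beta)$, while that of $\psi$ tends to infinity as $\beta\to0$. Take $\varepsilon\le\varepsilon_0/30$, then $\beta$ small, then $d$ large. Dividing $r$ and $\psi$ by the standard deviation of $r$ proves the lemma. ■

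This already shows that the conclusion of the Farooq–Tamura theorem can fail almost completely under logit choice.

**Theorem 4.1** *For every $\varepsilon>0$ there are a function $f:\{0,1\}^V\to\mathbf R$ satisfying* (GS$_{\rm L}$) *and quotas $z_1\ge z_2$ such that, at $p=0$, every coupling of the two logit choices satisfies*
$$\Pr(z_2\wedge x_1\le x_2)\le\varepsilon .$$

**Proof.** Take $\mu,r,\psi$ from Lemma 4.3 with $\varepsilon_0=1/2$, and center $r$. The increasing function $h=\psi-r$ has $\mathrm{Cov}_\mu(r,h)\le-1/2$.

Add one coordinate $e$, and give $(x,e)$ the weight $\mu(x)(1-\zeta e\,r(x))$. Then $\Delta_{ue}$ is a positive multiple of $-\zeta D_ur$. The other Rayleigh inequalities persist for small $\zeta>0$, so the new measure is Rayleigh.

If $e$ has quota zero, the mean of $h$ is $\mathrm E_\mu h$. If $e$ is available, the mean is $\mathrm E_\mu h-\frac\zeta2\mathrm{Cov}_\mu(r,h)$, which is larger.

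Take many independent copies. Let $z_1$ allow everything, and let $z_2$ exclude every copy of $e$. By the law of large numbers, the average of $h$ over the copies is larger for $x_1$ than for $x_2$ with probability at least $1-\varepsilon$, whatever the coupling. This event is incompatible with $z_2\wedge x_1\le x_2$. ■

We now use Lemma 3.1 a second time, to force the sum of the $\psi$'s to be nearly constant. The sum of the $r$'s and its negative are then both close to increasing functions.

**Lemma 4.4** *For every $\delta>0$ there are disjoint sets $V_1,V_2$, a Rayleigh measure on $\{0,1\}^{V_1\cup V_2}$, a function $U$ on this cube with values in $(0,1)$, and increasing functions $a_j,b_j$ of the coordinates in $V_j$, such that*

(a) *$|\Pr(U\le t)-t|\le\delta$ for all $t\in[0,1]$;*

(b) *with probability at least $1-\delta$, we have $|a_j-U|\le\delta$ and $|b_j-(1-U)|\le\delta$ for $j=1,2$.*

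**Proof.** Take $\mu,r,\psi$ from Lemma 4.3 with a small $\varepsilon_0=\varepsilon<1/2$. On two copies of the cube, let $\varphi=(r_1,\psi_1,r_2,\psi_2)$, where subscripts indicate the copy. Let $J$ be the all-one matrix, and put
$$e=(1,0,-1,0)^\top,\qquad P=\varepsilon(9I-2J)+ee^\top .$$
The matrix $P$ is positive definite, and its off-diagonal entries are at most $-2\varepsilon$.

For $\mu\otimes\mu$, the vectors in $\mathcal D$ are nonnegative and nonzero. Covariances between the two copies vanish in every environment, and a decomposition induces a decomposition of each copy. So the matrices in $\mathcal S$ have off-diagonal entries at most $\varepsilon$, and (3.2) holds.

Let $\Sigma_0=\mathrm{Cov}(\varphi)$. By Lemmas 2.1(b) and 4.3, $0\le\mathrm{Cov}_\mu(r,\psi)\le\varepsilon$. Hence $\Sigma_0$ is invertible, and
$$e^\top\Sigma_0^{-1}e\le2/(1-\varepsilon^2)<3.\tag{4.11}$$

Now reweight $\mu\otimes\mu$ by $1-\zeta r_1r_2$. For $u,v$ in different copies, $\Delta_{uv}$ becomes a positive multiple of $-\zeta D_ur_1\,D_vr_2$. For small $\zeta>0$ the new measure is therefore strictly Rayleigh. By compactness and Lemma 2.1(a), it still satisfies (3.2) and $e^\top\Sigma_0^{-1}e<3$.

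Apply Lemma 3.1(a) to this measure, and write $S=(R_1,\Psi_1,R_2,\Psi_2)$. Let $V_j$ consist of the coordinates of the $j$th copy in all $d$ factors. The limiting covariance matrix is $C=(\Sigma_0^{-1}+P^{-1})^{-1}$, and $P-C$ is positive semidefinite. So in the limit,
$$\mathrm E\Psi_j^2\le7\varepsilon,\qquad\mathrm E(R_1+R_2)^2\le10\varepsilon.\tag{4.12}$$
On the other hand, $e^\top P^{-1}e\le1$, and so $e^\top C^{-1}e\le4$. The Cauchy–Schwarz inequality gives $C_{11}\ge1/4$.

Let $F$ be the distribution function of $\mathcal N(0,C_{11})$. It is $1$-Lipschitz, and $F(-t)=1-F(t)$. Put
$$U=a_1=F(R_1),\qquad b_1=F(\Psi_1-R_1),\qquad a_2=F(\Psi_2-R_2),\qquad b_2=F(R_2).$$
These functions are increasing because $r$ and $\psi-r$ are. For small $\varepsilon$ and large $d$, convergence in law gives (a), while (4.12) and Chebyshev's inequality give (b). ■

We can now prove the main result. A single cost function and a single pair of maps serve for all distributions bounded away from zero. Only the prices change.

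**Theorem 4.2** *Let $k,l\ge1$ and $\varepsilon>0$. There are a finite set $V$ partitioned into $V_1$ and $V_2$, a function $f:\{0,1\}^V\to\mathbf R$ satisfying* (GS$_{\rm L}$), *and increasing maps*
$$g_1:\{0,1\}^{V_1}\to\{0,1\}^k,\qquad g_2:\{0,1\}^{V_2}\to\{0,1\}^l$$
*with the following property. For every distribution $\nu$ on $\{0,1\}^k\times\{0,1\}^l$ whose point probabilities are all at least $\varepsilon$, there is $p\in\mathbf R^V$ such that $(g_1,g_2)$ has law exactly $\nu$ under the logit choice at prices $p$.*

**Proof.** Enumerate the target set as $(\omega_i^1,\omega_i^2)$, $i=1,\dots,N$. Let $\mathcal P$ be the simplex of distributions on it. For $\pi\in\mathcal P$, put $c_0=0$ and $c_i=\pi_1+\dots+\pi_i$.

Start from Lemma 4.4 with a small $\delta$. For each $i$ and $j$, add to $V_j$ two groups of $n$ independent bits. Their success probabilities are $1-c_{i-1}$ and $c_i$ respectively, truncated to $[\delta,1-\delta]$. The resulting measure is Rayleigh. It depends continuously on $\pi$, and only through the prices of the added bits. This defines $f$.

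Let $\xi_{ji}$ and $\xi'_{ji}$ be the averages of the two groups. Define
$$g_j=\bigvee\big\{\omega_i^j\ \big|\ a_j+\xi_{ji}>1,\ \ b_j+\xi'_{ji}>1\big\},$$
where $\bigvee$ is the coordinatewise maximum and the empty maximum is $0$. The map $g_j$ is increasing, uses only $V_j$, and does not depend on $\pi$.

For large $n$, the following hold together with probability $1-O(N\delta)$, uniformly in $\pi$:

- the event in Lemma 4.4(b) occurs;
- $|\xi_{ji}-(1-c_{i-1})|\le2\delta$ and $|\xi'_{ji}-c_i|\le2\delta$ for all $i,j$;
- $|U-c_i|>3\delta$ for $i=0,\dots,N$.

In that case the two inequalities in the definition of $g_j$ hold exactly when $c_{i-1}<U<c_i$. So $(g_1,g_2)=(\omega^1_i,\omega^2_i)$ for that unique $i$. By Lemma 4.4(a), the law $\Gamma(\pi)$ of $(g_1,g_2)$ satisfies
$$\|\Gamma(\pi)-\pi\|_\infty=O(N\delta).$$
Choose $\delta$ so that this is at most $\varepsilon$.

The continuous map $\pi\mapsto\nu+\pi-\Gamma(\pi)$ then sends $\mathcal P$ into itself. By Brouwer's theorem it has a fixed point, and at that point $\Gamma(\pi)=\nu$. ■

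For example, take $k=l=1$. For every $t\in(0,1)$ and $\delta>0$, some Rayleigh measure has increasing events $A,B$ on disjoint coordinates with $\Pr(A)=\Pr(B)=t$ and $\Pr(A\mid B)\ge1-\delta$.
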